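# What Does Temporal Resolution Cost?

Claude

*Autonomous unpublished manuscript*

## Tight Hessian-Vector Product Bounds for Window-level Influence on Stable SGD Runs

## Abstract

The Window-level Influence Estimator (WIE) of Xu et al. (2026) scores training points on a window of an SGD run by sweeping backward through the run. Scoring $K$ equal windows of a $T$-step run takes $\Theta(TK)$ Hessian-vector products. We determine how far any algorithm can reduce this count in the worst case, if it sees the Hessians only through such products. We assume normalized gradients and cumulative propagators of norm at most $\Gamma$. Each score must have root-mean-square error at most $\varepsilon$, where $\varepsilon$ is below a constant depending on $\Gamma$. For every fixed $\Gamma>1$, the optimal count is $\Theta(T\varepsilon^{-2}\log(1+\varepsilon^2K))$. For $\Gamma=1$, it is $\Theta(T\min\{K,\varepsilon^{-2}\})$. Our main result is the lower bound for $\Gamma>1$. It holds for adaptive algorithms with unlimited memory and random access to the run, even on quadratic losses where WIE equals the exact leave-one-out effect. At fixed small error, scoring every step therefore costs $\Theta(T)$ when perturbations never grow, and $\Theta(T\log T)$ when they may grow by one percent in total.

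## 1 Introduction

Trajectory-based attribution estimates the effect of a training point by differentiating through SGD (Hara et al., 2019). For one metric at the final model, a single backward sweep scores every training point, using one Hessian-vector product (HVP) per step.

Xu et al. (2026) ask when each point matters, and their estimator WIE answers this for any window $[t_1,t_2]$. Their temporal patterns are read from a whole sequence of windows. Each new endpoint needs another sweep back to the start of training, because deviations created before a window keep evolving inside it. A profile with $K$ windows thus costs about $K/2$ full sweeps. It is natural to hope that a fixed number of shared random probes could serve all windows at once.

We show that **no algorithm achieves this on all stable runs**. Once $K$ is well above $1/\varepsilon^2$, the worst-case cost grows by order $1/\varepsilon^2$ sweeps for each time scale.

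A proof faces two obstacles. First, a hard run needs influence at many time scales, and superposing the scales tends to make the propagators large. Second, the algorithm may query any step in any order and may mix all scales in one probe. The second obstacle is real: on non-expansive runs, such mixing removes the logarithm entirely.

Our construction connects phases of training at distances $2,4,8,\dots$ and makes each connection at its midpoint in time. Any one propagator then sees at most two connections per phase, which keeps the run stable. Each connection also carries its own random matrix, which prevents a probe from serving many connections at once.

We make three contributions, all for normalized runs and sufficiently small $\varepsilon$.

- We prove an $\Omega(T\varepsilon^{-2}\log(\varepsilon^2K))$ lower bound for every fixed propagator bound $\Gamma>1$ and large $\varepsilon^2K$. It also covers methods that retrain.
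- We give a matching algorithm and complete the lower bound for small $K$. WIE is optimal up to a constant factor exactly when $K=O(\varepsilon^{-2})$.
- We determine the cost at $\Gamma=1$, where the logarithm disappears. The hypothesis $\Gamma>1$ is therefore sharp.

## 2 Related Work

**Trajectory-based attribution.** The linearization of Hara et al. (2019) underlies WIE and DVEmb (Wang et al., 2025). DVEmb also tracks influence across checkpoints, using projected gradients and Gauss–Newton curvature. MAGIC (Ilyas and Engstrom, 2025) differentiates exactly, with one replay per query. Deng et al. (2026) study the errors of trajectory-based estimators. In our hard runs the linearization has no error, so the obstruction is purely computational.

**Sharing sweeps.** The closest algorithms are those of Gunn (2026) and Y. Chen et al. (2026). Gunn differentiates training in random directions of the data weights. At first order, the variance bound for one score scales with the sum of the squared scores of all points. Our variance bounds do not depend on the number of points. Y. Chen et al. estimate an influence matrix over many test queries from a few replays. UORO (Tallec and Ollivier, 2018; Cooijmans and Martens, 2019) propagates random probes for credit assignment in recurrent networks. We are not aware of a published lower bound for the window problem.

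**Query lower bounds.** Lower bounds for matrix-vector queries usually concern a single matrix (Simchowitz et al., 2018; Sun et al., 2019; Amsel et al., 2024), and we use the Gaussian conditioning that is standard there. Recovering a hierarchical matrix needs logarithmically many products with the whole matrix (T. Chen et al., 2024). Our algorithms may instead query each factor separately, and need only constant additive accuracy. Langberg et al. (2020) prove a communication lower bound for a single chain of matrix products.

**Borrowed ideas.** Our arrangement of connections adapts Foguel's (1964) power-bounded operator that is not similar to a contraction. Lemma 2 is an expansion property of random matrices in the spirit of Hastings (2007). Averaging over the location of a planted signal follows Arias-Castro et al. (2013). Our general algorithm combines dyadic interval decomposition (Alon and Schieber, 1987) with random projection. The algorithm for $\Gamma=1$ uses the fluctuation–dissipation principle (Kubo, 1966) with Chebyshev polynomials of random degree (cf. Han et al., 2018).

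## 3 Preliminaries and Problem Formulation

### 3.1 Setup

SGD runs for steps $t=0,\dots,T-1$, with iterates $\theta^{[t]}\in\mathbb R^p$, batches $S_t$, step sizes $\eta_t$ and batch Hessians $H^{[t]}$. Matrix norms are spectral unless marked $F$. Define

$$
P^{[t]}=I-\eta_tH^{[t]},\qquad P^{[s,t]}=P^{[t-1]}\cdots P^{[s]},\qquad b_j^{[t]}=\mathbf 1_{j\in S_t}\frac{\eta_t}{|S_t|}\nabla\ell(z_j;\theta^{[t]}),
$$

with $P^{[t,t]}=I$. For a metric $f$, let $q(t)=\nabla f(\theta^{[t]})$. The WIE score of $z_j$ is

$$
Q_j^{[t_1,t_2]}=F_j(t_2)-F_j(t_1),\qquad F_j(t)=\sum_{s<t}\big\langle q(t),P^{[s+1,t]}b_j^{[s]}\big\rangle. \tag{1}
$$

We fix the scale by requiring $\|q(t)\|\le1$ for all $t$ and $\sum_t\|b_j^{[t]}\|\le1$ for all $j$.

**Definition 1 (Stable run).** A run is *$\Gamma$-stable* if $\|P^{[s,t]}\|\le\Gamma$ for all $s\le t$. It is *non-expansive* if it is $1$-stable.

Non-expansiveness is equivalent to $0\preceq\eta_tH^{[t]}\preceq2I$ for all $t$. It holds for smooth convex losses with the usual step sizes.

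### 3.2 Quadratic Runs

Take any symmetric matrices $P^{[t]}$ and vectors $g_t$ of norm at most one. Put $H^{[t]}=I-P^{[t]}$, $\theta^{[t]}=-\sum_{s<t}g_s$, and

$$
\ell(z_t;\theta)=\langle g_t,\theta-\theta^{[t]}\rangle+\tfrac12(\theta-\theta^{[t]})^\top H^{[t]}(\theta-\theta^{[t]}). \tag{2}
$$

One pass of SGD over $z_0,\dots,z_{T-1}$ from the origin, with batch size and step size one, has exactly these iterates and propagators. We call it a *quadratic run* when $f$ is one fixed coordinate of $\theta$. Such runs have three useful properties.

1. Omitting $z_j$ creates the deviation $g_j$, which each later step multiplies by $P^{[t]}$. Hence (1) is the exact leave-one-out effect on the window.
2. The iterates and the gradients along the run do not depend on the Hessians.
3. The value and gradient of one loss, at any parameter, can be computed from one HVP.

### 3.3 Problem Formulation

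Let $T\ge2$ be a multiple of $K$, let $w=T/K$, and let $\tau_k=kw$ for $0\le k\le K$. We call $[\tau_{k-1},\tau_k]$ a *basic window*.

An algorithm receives all iterates, batches, step sizes, vectors $b_j^{[t]}$ and vectors $q(t)$ for free. It pays one unit for each product $H^{[t]}v$, and chooses $t$ and $v$ adaptively. Its randomness, memory and exact arithmetic are unrestricted.

**Definition 2 (Cost of temporal resolution).** An algorithm is *$\varepsilon$-accurate* on a window if $\mathbb E(\widehat Q_j-Q_j)^2\le\varepsilon^2$ for every $j$. Consider the algorithms that are $\varepsilon$-accurate on all windows $[\tau_k,\tau_{k'}]$ of all $\Gamma$-stable runs, in any dimension. We write $\mathrm{Cost}_\Gamma(T,K,\varepsilon)$ for the infimum of their worst-case expected numbers of HVPs.

One WIE sweep from each endpoint gives $\mathrm{Cost}_\Gamma\le T(K+1)/2$.

## 4 A Stable Run with Many Time Scales

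### 4.1 Overview of the Construction

The parameters are $\delta\in(0,1/2]$ and integers $D\ge L\ge1$. Put $m=2^{L+1}$ and $n=Dw$, and assume $13mD\le K$.

The run has $m$ phases. Each phase introduces $D$ training points and has $D$ windows in which earlier points show their influence. Step 1 specifies which phases are connected and which matrices are hidden. Step 2 realizes these connections by symmetric propagators.

### 4.2 Step 1: Connections and Hidden Matrices

The set of *edges* is

$$
E=\{(u,\,u+2^{k+1}) : 1\le u\le m/2,\ 0\le k<L\}.
$$

The *midpoint* of such an edge is phase $u+2^k$. There are $mL/2$ edges. A phase is the source of at most $L$ edges, the target of at most $L$, and the midpoint of at most $L$. Each edge $e$ carries a public $D\times D$ matrix $U_e$ with $\|U_e\|\le1$.

Each phase $h$ has two hidden $D\times D$ matrices, each split into $n$ *shares*:

$$
G_h=\sum_{l=1}^nG_{h,l},\qquad G'_h=\sum_{l=1}^nG'_{h,l}.
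$$

Every share enters exactly one Hessian. The shares are *regular* if, within each of the $2m$ hidden matrices, every sum of consecutive shares has norm at most $8\sqrt D$.

### 4.3 Step 2: Realization by SGD

Split the parameters into registers $\mathsf A,\mathsf R,\mathsf W,\mathsf B_1,\dots,\mathsf B_m,\mathsf C_1,\dots,\mathsf C_m$, each of dimension $D$. Then $p=(2m+3)D\le K$. The metric $f$ is the first coordinate of $\mathsf W$.

We use three kinds of symmetric propagator. An *idle* step is the identity. An *erasure* sets some registers to zero. A *coupling* of two registers by a matrix $X$ maps

$$
(\mathsf V,\mathsf Z)\mapsto(\mathsf V+\delta X^\top\mathsf Z,\ \mathsf Z+\delta X\mathsf V).
$$

A *transfer* from $\mathsf V$ to $\mathsf Z$ by $X$ has three steps: couple $(\mathsf V,\mathsf W)$ by $X$, couple $(\mathsf W,\mathsf Z)$ by $I$, and erase $\mathsf W$. On a state with $\mathsf W=0$, its only effect is to add $\delta^2X\mathsf V$ to $\mathsf Z$.

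Phase $h$ has six parts.

1. Erase $\mathsf A,\mathsf R,\mathsf W,\mathsf B_h$ and, if $h>1$, also $\mathsf C_{h-1}$.
2. Take $D$ idle steps. The $i$-th has gradient $e_i$ in register $\mathsf A$. Call its training point $(h,i)$.
3. For $l=1,\dots,n$, transfer from $\mathsf A$ to $\mathsf B_h$ by $G_{h,l}/(8\sqrt D)$.
4. For each edge $e=(u,v)$ with midpoint $h$, transfer from $\mathsf B_u$ to $\mathsf C_v$ by $U_e$.
5. For $l=1,\dots,n$, transfer from $\mathsf C_h$ to $\mathsf R$ by $(G'_{h,l})^\top/(8\sqrt D)$.
6. For $i'=1,\dots,D$, couple $(\mathsf R,\mathsf W)$ by $e_1e_{i'}^\top$, and then erase $\mathsf W$.

All gradients outside part 2 are zero. Parts 1–5 take at most $1+D+6n+3L\le11Dw$ steps, and we pad them with idle steps to fill $11D$ basic windows. Each step of part 6 gets its own basic window, padded in the same way. Call the window containing the $i'$-th coupling of part 6 window $(h,i')$. A phase thus fills $13D$ basic windows. All steps after phase $m$ are idle.

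Let $e=(u,v)$ be an edge, and follow the deviation of point $(u,i)$ through $\mathsf A,\mathsf B_u,\mathsf C_v,\mathsf R,\mathsf W$. Its $\mathsf W$ component is zero when window $(v,i')$ begins. Its score on that window is therefore

$$
Q=\gamma\,\frac{\langle G'_ve_{i'},\,U_eG_ue_i\rangle}{D},\qquad \gamma:=\frac{\delta^7}{64}. \tag{3}
$$

**Lemma 1 (Stability).** If the shares are regular, the run is $(1+\delta)^7$-stable, and $-\delta I\preceq H^{[t]}\preceq I$ for all $t$.

The bound does not depend on the number $L$ of scales. Appendix A gives the proof.

## 5 Theoretical Guarantees

**Theorem 1 (Lower bound).** There is an absolute constant $C_0$ such that for every $\Gamma>1$ there are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\varepsilon^2K\ge C_0$. Consider the $\Gamma$-stable quadratic runs with $p\le K$ and

$$
-(\Gamma-1)I\preceq H^{[t]}\preceq I\quad\text{for all }t.
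$$

An algorithm that is $\varepsilon$-accurate on the basic windows of all these runs makes, on one of them, at least

$$
c\,\frac{T}{\varepsilon^2}\log(\varepsilon^2K)
$$

queries in expectation. This remains true if a query may also return the value and gradient of one loss at any parameter. It also remains true if the Hessian condition is replaced by $I\preceq H^{[t]}\preceq(1+\Gamma)I$.

**Theorem 2 (Optimal cost).** For every $\Gamma\ge1$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $T,K$ as in Section 3.3,

$$
\mathrm{Cost}_\Gamma(T,K,\varepsilon)=
\begin{cases}
\Theta\big(T\min\{K,\varepsilon^{-2}\}\big), & \Gamma=1,\\[3pt]
\Theta\big(T\varepsilon^{-2}\log(1+\varepsilon^2K)\big), & \Gamma>1.
\end{cases}
$$

The implied constants depend only on $\Gamma$. Unbiased estimators attain both bounds.

Appendix B proves Theorem 1. Appendices C and D supply the remaining parts of Theorem 2.

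## 6 Consequences for WIE

**When can WIE be improved?** For $K=O(\varepsilon^{-2})$, one exact sweep per endpoint is optimal up to a constant. For larger $K$, the best worst-case speedup has order $\varepsilon^2K/\log(\varepsilon^2K)$ when $\Gamma>1$, and order $\varepsilon^2K$ when $\Gamma=1$.

**Which term is expensive?** Equation (13) of Xu et al. separates contributions made inside a window from the evolution of the earlier deviation. The first kind can be computed exactly for all basic windows with $T$ HVPs in total. In (3), the training point occurs only before the window. The lower bound is thus a bound on the pre-window term.

**Is negative curvature the cause?** The last sentence of Theorem 1 covers strongly convex losses whose step size slightly exceeds the non-expansive limit. The logarithm appears when $\eta_tH^{[t]}$ may leave $[0,2]$ at either end.

## 7 Conclusion

We determined the worst-case HVP cost of window-level attribution on normalized stable runs, jointly in the length of the run, the number of windows and the error. At fixed small error, non-expansive runs allow any temporal resolution for a constant number of sweeps. Under any fixed allowance for expansion, the number of sweeps must grow logarithmically with the resolution, and logarithmic growth suffices.

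## Limitations

**Constructed runs.** The hard runs use designed data in a designed order, and the constants are far from practical. We make no claim about typical networks, or about methods that exploit additional structure in the Hessians.

**Dependence on the class of runs.** We do not determine the dependence on $\Gamma$. Our constant $c$ has order $(\Gamma-1)^{14}$ as $\Gamma\downarrow1$. The lower bound in Appendix C uses Hessians with eigenvalues $0$ and $2$, so it does not settle the smaller class $0\preceq\eta_tH^{[t]}\preceq I$.

**Meaning of accuracy.** Errors are additive and are measured separately for each score. For non-quadratic losses or nonlinear metrics, our algorithms estimate (1) and inherit its linearization error.

## A Proof of the Stability Lemma

For regular shares, every coupling has $\|X\|\le1$, so it is within $\delta$ of the identity. Every other step is an orthogonal projection. This gives the Hessian bounds.

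Fix an interval of steps. At most two couplings occur without an intervening erasure of $\mathsf W$. If the interval contains no such erasure, its propagator has norm at most $(1+\delta)^2$. Otherwise, cut it just after its first erasure of $\mathsf W$ and just after its last. Each outer piece has norm at most $(1+\delta)^2$. It remains to bound the middle piece on states with $\mathsf W=0$.

Let these two erasures lie in phases $h_1\le h_2$. On states with $\mathsf W=0$, each pair of steps in part 6 acts as the identity. The middle piece is therefore a composition of complete transfers and the opening erasures of phases $h_1+1,\dots,h_2$. It is block lower triangular in the order $(\mathsf A,\mathsf B,\mathsf C,\mathsf R)$, and its block diagonal is a coordinate projection. We bound the other blocks.

**From $\mathsf A$ to $\mathsf B$.** The initial content of $\mathsf A$ is erased when the next phase opens. It reaches only $\mathsf B_{h_1}$, through a sum of consecutive shares. This block has norm at most $\delta^2$.

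**From $\mathsf C$ to $\mathsf R$.** Only transfers made in phase $h_2$ survive in $\mathsf R$. This block also has norm at most $\delta^2$.

**From $\mathsf B$ to $\mathsf C$.** If $u>h_1$, the initial content of $\mathsf B_u$ is erased before any edge out of $u$ is used. If $v<h_2$, anything delivered to $\mathsf C_v$ is later erased. So an edge $(u,v)$ with $v=u+2^{k+1}$ contributes only if

$$
u\le h_1\le u+2^k\le h_2\le v.
$$

For fixed $u$, this forces $2^k\in[(h_2-u)/2,\ h_2-u]$. For fixed $v$, it forces $2^k\in[(v-h_1)/2,\ v-h_1]$. Each block row and block column thus has at most two nonzero blocks, each of norm at most $\delta^2$. By Cauchy–Schwarz, the norm is at most $2\delta^2$.

All transfers into $\mathsf B_{h_1}$ precede all transfers out of it, and the same holds for $\mathsf C_{h_2}$. The remaining three blocks are therefore the corresponding products of the blocks above. The middle piece has norm at most

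$$
1+4\delta^2+4\delta^4+2\delta^6\le(1+\delta^2)^2(1+2\delta^2)\le(1+\delta)^3.
$$

Multiplying by the bounds for the outer pieces gives $(1+\delta)^7$. ∎

## B Proof of the Lower Bound

### B.1 Parameters and Standard Facts

Let $\delta=\min\{1/2,\Gamma^{1/7}-1\}$ and $\kappa=1280\varepsilon/\gamma$, with $\gamma$ as in (3). Note that $\kappa\ge\varepsilon$. Choose $\varepsilon_0$ so that $\kappa\le10^{-3}$.

Let $m=2^{L+1}$ be the largest power of two with $26m^2\le\kappa^2K$. For a large enough absolute $C_0$, we have $m\ge2^{22}$ and $L\ge\frac13\log_2(\varepsilon^2K)$. Set

$$
D=\Big\lfloor\frac K{13m}\Big\rfloor,\qquad d=\Big\lfloor\frac{10^{-6}L}{\kappa^2}\Big\rfloor\ge1.
$$

Since $D\ge K/(26m)$ and $L^2\le m$,

$$
\kappa^2D\ge m\ge2^{22},\qquad Ld\le D,\qquad mn\ge T/26. \tag{4}
$$

We use three standard facts.

**(F1)** A $D\times D$ standard Gaussian matrix $G$ satisfies $\Pr(\|G\|>4\sqrt D)\le e^{-2D}$ (Davidson and Szarek, 2001). The chi-square Chernoff bound gives $\Pr(\|G\|_F^2<D^2/2)\le e^{-D^2/16}$.

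**(F2)** Partial sums $Y_1,\dots,Y_n$ of independent, symmetrically distributed random vectors in a normed space satisfy Lévy's inequality, $\Pr(\max_l\|Y_l\|>a)\le2\Pr(\|Y_n\|>a)$ (Ledoux and Talagrand, 1991).

**(F3)** After adaptively chosen linear measurements of a Gaussian vector, its conditional law is the Gaussian law obtained by treating the measurements as fixed. This follows by induction, since each measurement is determined by the random seed and the earlier answers.

### B.2 Probes Cannot Serve Many Edges

**Lemma 2.** There are matrices $U_e$ with $\|U_e\|\le1$ and $\|U_e\|_F^2\ge D/32$ such that

$$
\sum_{e=(u,v)\in E}\operatorname{tr}\big(M'_vU_eM_uU_e^\top\big)\le4md \tag{5}
$$

for all positive semidefinite $M_1,\dots,M_m,M'_1,\dots,M'_m$ of norm at most $1$ and trace at most $d$.

*Proof.* Give the $U_e$ independent $\mathcal N(0,1/(16D))$ entries. By (F1) and $|E|\le D^2$, the two norm conditions fail with probability at most $D^2(e^{-2D}+e^{-D^2/16})$.

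Each admissible matrix is a convex combination of orthogonal projections of rank at most $d$. The left side of (5) is linear in each matrix. So it suffices to treat $M_u=V_uV_u^\top$ and $M'_v=V'_v(V'_v)^\top$, where $V_u$ and $V'_v$ are $D\times d$ matrices of norm at most one. The left side then equals $\sum_e\|(V'_v)^\top U_eV_u\|_F^2$. Its square root is the maximum of

$$
\Phi(V,V',Z)=\sum_{e=(u,v)}\big\langle U_e,\ V'_vZ_eV_u^\top\big\rangle
$$

over $d\times d$ matrices $Z_e$ with $\sum_e\|Z_e\|_F^2\le1$.

The form $\Phi$ is trilinear. Its arguments range over the unit balls of the norms $\max_u\|V_u\|$, $\max_v\|V'_v\|$ and $(\sum_e\|Z_e\|_F^2)^{1/2}$. Each space has dimension at most $mDd$, because $Ld\le D$. Each ball thus has a $1/6$-net of size at most $13^{mDd}$. Replacing the three arguments in turn by net points gives

$$
\sup\Phi\le\max_{\rm nets}\Phi+\tfrac12\sup\Phi.
$$

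At a fixed triple, $\Phi$ is a centered Gaussian with variance at most $1/(16D)$. Therefore

$$
\Pr\Big(\max_{\rm nets}\Phi>\sqrt{md}\Big)\le13^{3mDd}e^{-8mDd}\le e^{-0.3mDd}.
$$

Outside this event, $\sup\Phi\le2\sqrt{md}$, which is (5). The failure probabilities sum to less than one. ∎

We fix such matrices $U_e$ from now on.

### B.3 A Likelihood Bound

Let $\|U\|\le1$. Consider the two centered Gaussian laws of $(x,y)\in\mathbb R^{2D}$ with standard marginals and $\mathbb E\,yx^\top=\pm\kappa U$. Let $\Lambda_\pm$ be their densities relative to $\mathcal N(0,I_{2D})$, and put $\Lambda=(\Lambda_++\Lambda_-)/2$.

**Lemma 3.** Let $x\sim\mathcal N(\bar x,I-\Sigma)$ and $y\sim\mathcal N(\bar y,I-\Sigma')$ be independent, where $0\preceq\Sigma,\Sigma'\preceq I$. Then $\mathbb E\Lambda(x,y)\ge e^{-\kappa^2\Psi}$, where

$$
\Psi=\bar x^\top U^\top\Sigma'U\bar x+\bar y^\top U\Sigma U^\top\bar y.
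$$

*Proof.* Since $\kappa\le1/2$, each $\Lambda_\pm(x,y)$ is at most a constant times $e^{(\|x\|^2+\|y\|^2)/6}$. By dominated convergence, $\mathbb E\Lambda_\pm$ is continuous in $(\bar x,\bar y,\Sigma,\Sigma')$. We may therefore assume that $\Sigma$ and $\Sigma'$ are invertible.

To compute $\mathbb E\Lambda_\pm$, make the means random, with $\bar x\sim\mathcal N(0,\Sigma)$ and $\bar y\sim\mathcal N(0,\Sigma')$ independent. Then $(x,y)$ is standard Gaussian. Given $(x,y)$, the means are independent Gaussians centered at $\Sigma x$ and $\Sigma'y$.

Tilting the joint law by $\Lambda_\pm(x,y)$ leaves this conditional law unchanged. After tilting, $(\bar x,\bar y)$ is thus Gaussian with the same marginals and with $\mathbb E\,\bar y\bar x^\top=\pm\kappa\Sigma'U\Sigma$. Its density relative to its original law is $\mathbb E[\Lambda_\pm\mid\bar x,\bar y]$, which is the quantity we want. Put

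$$
z=\begin{pmatrix}\Sigma^{-1/2}\bar x\\(\Sigma')^{-1/2}\bar y\end{pmatrix},\qquad
J=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix},\qquad Y=\kappa(\Sigma')^{1/2}U\Sigma^{1/2}.
$$

For almost all means, and by continuity for all means,

$$
\log\mathbb E\Lambda_\pm=-\tfrac12\log\det(I\pm J)-\tfrac12z^\top\big((I\pm J)^{-1}-I\big)z.
$$

Since $\|J\|\le1/2$, the average of these two logarithms is

$$
-\tfrac14\log\det(I-J^2)-\tfrac12(Jz)^\top(I-J^2)^{-1}Jz\ \ge\ -\|Jz\|^2=-\kappa^2\Psi.
$$

The arithmetic–geometric mean inequality completes the proof. ∎

### B.4 Proof of Theorem 1

Suppose an accurate algorithm makes at most $mnd/10^4$ expected queries on every run in the class. Cap it at $mnd/100$ queries on every input, with output zero if it does not finish. On a run in the class, the cap matters with probability at most $0.01$. Let $\mathcal H$ be the transcript of the capped algorithm, including its random seed.

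Under the *null law* $\mathbb P_0$, all entries of all shares are independent $\mathcal N(0,1/n)$. For a triple $\omega=(e,i,i')$ with $e=(u,v)$, put $x=G_ue_i$ and $y=G'_ve_{i'}$. These are independent standard Gaussians under $\mathbb P_0$. The *planted law* $\mathbb P_\omega$ has density $\Lambda(x,y)$ relative to $\mathbb P_0$, with $U=U_e$.

Let $\Delta_\omega$ be the total variation distance between the laws of $\mathcal H$ under $\mathbb P_0$ and $\mathbb P_\omega$. We show that every $\Delta_\omega$ is large and that their average is small.

**Step 1: Accuracy detects every planted correlation.** The shares of any single hidden matrix have the same law under $\mathbb P_\omega$ as under $\mathbb P_0$, since the tilt preserves both marginals. By (F1) and (F2), under either law the shares are regular except with probability $4me^{-2D}<0.01$. By Lemma 1, regular shares give a run in the class.

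By (3), the score of point $(u,i)$ on window $(v,i')$ is $Q=\gamma\rho$, where $\rho=\langle y,U_ex\rangle/D$. Under $\mathbb P_0$, the mean of $\rho$ is zero. Under either component of $\mathbb P_\omega$, its mean has absolute value $\kappa\|U_e\|_F^2/D\ge\kappa/32$.

In the singular bases of $U_e$, the variable $D\rho$ is in each case a sum of $D$ independent terms of variance at most $2$. By Chebyshev's inequality and (4), $\rho$ differs from its mean by less than $\kappa/128$, except with probability $0.01$.

On a run in the class, the uncapped estimate is within $10\varepsilon=\gamma\kappa/128$ of $Q$, except with probability $0.01$. Adding the four failure probabilities, the test $|\widehat Q|>\gamma\kappa/64$ errs with probability at most $0.04$ under each law. Hence

$$
\Delta_\omega\ge0.9\quad\text{for every }\omega. \tag{6}
$$

**Step 2: What the transcript reveals.** From here on, all expectations are under $\mathbb P_0$. The free information does not depend on the shares. An HVP reveals at most one left product and one right product with a single share, so it gives at most $2D$ linear measurements of that share. By (F3), the shares are independent Gaussians given $\mathcal H$. Each measurement reduces the total variance of the entries of its share by at most $1/n$.

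Write the conditional laws of the columns as

$$
G_ue_i\sim\mathcal N(\bar x_{u,i},\,I-\Sigma_{u,i}),\qquad G'_ve_{i'}\sim\mathcal N(\bar y_{v,i'},\,I-\Sigma'_{v,i'}).
$$

The matrices $\Sigma_{u,i}$ and $\Sigma'_{v,i'}$ lie between $0$ and $I$. Conditional variances add over shares, so the traces of all these matrices sum to at most $(2D/n)(mnd/100)=mDd/50$. By the law of total variance, $\mathbb E\|\bar x_{u,i}\|^2=\mathbb E\operatorname{tr}\Sigma_{u,i}$, and likewise for $\bar y_{v,i'}$. Define

$$
M_u=\frac1{17D}\sum_i\big(\Sigma_{u,i}+\bar x_{u,i}\bar x_{u,i}^\top\big),\qquad
M'_v=\frac1{17D}\sum_{i'}\big(\Sigma'_{v,i'}+\bar y_{v,i'}\bar y_{v,i'}^\top\big).
$$

The expected sum of the traces of these $2m$ matrices is at most $md/425$.

Call one of these matrices *heavy* if its trace exceeds $d$. Call an edge $(u,v)$ heavy if $M_u$ or $M'_v$ is heavy, and *light* otherwise. In expectation, at most $m/425$ matrices are heavy, and each meets at most $L$ of the $mL/2$ edges. So the expected fraction of heavy edges is below $0.005$.

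Let $\mathcal G$ be the event that the conditional means of all $2m$ hidden matrices have norm at most $4\sqrt D$. Each conditional law is symmetric about its mean. Hence the norm of a hidden matrix is at least the norm of its mean with conditional probability at least $1/2$. By (F1),

$$
\mathbb P_0(\mathcal G^c)\le4me^{-2D}<0.001.
$$

On $\mathcal G$, every $M_u$ and $M'_v$ has norm at most $(D+16D)/(17D)=1$.

**Step 3: Most planted correlations go undetected.** The likelihood ratio of the transcript is $\mathbb E[\Lambda(x,y)\mid\mathcal H]$. Let $\Psi_\omega$ be the quantity in Lemma 3 for the conditional laws of $x$ and $y$. That lemma gives

$$
\Delta_\omega=\mathbb E\big(1-\mathbb E[\Lambda\mid\mathcal H]\big)_+\le\mathbb E\min\{1,\kappa^2\Psi_\omega\}.
$$

The trace of a product of two positive semidefinite matrices is nonnegative. Expanding $M_u$ and $M'_v$ therefore gives, for each edge,

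$$
\frac1{D^2}\sum_{i,i'}\Psi_{(e,i,i')}\le17^2\operatorname{tr}\big(M'_vU_eM_uU_e^\top\big).
$$

On $\mathcal G$, apply Lemma 2 with the heavy matrices replaced by zero. The lemma holds for all admissible matrices at once, so their dependence on the transcript is harmless. We obtain

$$
\frac1{|E|D^2}\sum_{e\text{ light}}\sum_{i,i'}\kappa^2\Psi_{(e,i,i')}\le\frac{289\,\kappa^2\cdot4md}{mL/2}=\frac{2312\,\kappa^2d}{L}<0.003.
$$

For heavy edges, and outside $\mathcal G$, bound the minimum by $1$. The average of $\Delta_\omega$ over all triples is then less than $0.003+0.005+0.001$, which contradicts (6).

Some run in the class therefore needs more than $mnd/10^4$ expected queries. By (4), $d\ge10^{-6}L/(2\kappa^2)$ and $L\ge\frac13\log_2(\varepsilon^2K)$, this is at least an absolute constant times $\delta^{14}T\varepsilon^{-2}\log(\varepsilon^2K)$.

Value and gradient queries are covered by Section 3.2. For the last claim of the theorem, replace every $P^{[t]}$ by $-P^{[t]}$. The Hessians then lie between $I$ and $(2+\delta)I$. The propagator norms and the information given by each query are unchanged. The score (3) changes only by a sign, so the same proof applies. ∎

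## C A Lower Bound for Non-Expansive Runs

**Proposition 1.** For $\varepsilon\le1/2$, we have $\mathrm{Cost}_1(T,K,\varepsilon)\ge\frac1{64}T\min\{K,\varepsilon^{-2}\}$.

*Proof.* In this proof, let

$$
D=\max\{1,\lfloor\min\{K/4,\,1/(2\varepsilon^2)\}\rfloor\},\qquad n=\tau_{K-D+1}-D.
$$

Then $n\ge T/2$, $\varepsilon^2D\le1/2$ and $D\ge\min\{K,\varepsilon^{-2}\}/8$.

Use a quadratic run with two registers of dimension $D$. The first $D$ steps are idle and have gradients $e_1,\dots,e_D$ in the first register. All other gradients are zero. The next $n$ steps have propagators

$$
\begin{pmatrix}0&O_l^\top\\O_l&0\end{pmatrix},\qquad l=1,\dots,n,
$$

where the $O_l$ are independent Haar orthogonal matrices and the order of the registers alternates. Together, these steps multiply the injected vectors by $O=O_n\cdots O_1$.

Let $f$ be the first coordinate of the register that holds the result. For $i'=2,\dots,D$, one step of basic window $K-D+i'$ swaps coordinates $1$ and $i'$ of that register. The other steps are idle. Every propagator is symmetric and orthogonal, so the run is non-expansive. The score of the $i$-th point on $[0,\tau_{K-D+i'}]$ is the $(i',i)$ entry of $O$.

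Suppose the algorithm makes $k$ queries in total, of which $k_l$ involve $O_l$. These determine $O_l$ on a subspace of dimension at most $2k_l$. Given the transcript, the $O_l$ are independent, and each is uniform among the orthogonal matrices consistent with its answers. By sign symmetry on the orthogonal complement, its conditional mean has rank at most $2k_l$. That mean also has norm at most one.

The conditional mean $\bar O$ of $O$ is the product of these means. Hence $\|\bar O\|_F^2\le2\min_lk_l\le2k/n$. The conditional mean minimizes squared error, so

$$
\varepsilon^2D^2\ge\mathbb E\|O-\bar O\|_F^2=D-\mathbb E\|\bar O\|_F^2\ge D-\frac{2\,\mathbb Ek}{n}.
$$

Thus $\mathbb Ek\ge nD/4\ge TD/8$. ∎

## D Matching Algorithms

By (1), it suffices to estimate each $F_j(\tau_k)$ without bias and with variance at most $\varepsilon^2/4$.

### D.1 Stable Runs

**Proposition 2.** With $r=\lceil8\Gamma^4/\varepsilon^2\rceil$,

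$$
\mathrm{Cost}_\Gamma(T,K,\varepsilon)\le T\min\{r,K\}+rT\big\lceil\log_2\lceil K/r\rceil\big\rceil.
$$

*Proof.* Group the basic windows into consecutive segments of $r$ windows, the last possibly shorter. Place the segments, in order, at the leaves of a binary tree of depth $\lceil\log_2\lceil K/r\rceil\rceil$. For an internal node, let $\mathcal I$ and $\mathcal I'$ be the sets of steps below its left and right children. Let $h$ be the first step of $\mathcal I'$.

Fix a grid time $\tau>0$. The contribution to $F_j(\tau)$ from the segment containing step $\tau-1$ is computed exactly, for all $j$, by a backward sweep within that segment. Over all grid times, these sweeps cost at most $T\min\{r,K\}$.

The steps before this segment form the disjoint union of the sets $\mathcal I$ over the nodes with $\tau-1\in\mathcal I'$. Such a node contributes $\langle\alpha,\beta\rangle$, where

$$
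\alpha=(P^{[h,\tau]})^\top q(\tau),\qquad\beta=\sum_{s\in\mathcal I}P^{[s+1,h]}b_j^{[s]}.
$$

At each node, draw $r$ independent standard Gaussian vectors $\xi$. A forward sweep of $\xi$ through $\mathcal I'$ gives $\langle\alpha,\xi\rangle$ for all relevant $\tau$. A backward sweep through $\mathcal I$ gives $\langle\beta,\xi\rangle$ for all $j$. Each level of the tree costs at most $rT$ HVPs.

The average of $\langle\alpha,\xi\rangle\langle\beta,\xi\rangle$ over the $r$ vectors is unbiased. Its variance is at most

$$
\frac2r\|\alpha\|^2\|\beta\|^2\le\frac{2\Gamma^4}r\Big(\sum_{s\in\mathcal I}\|b_j^{[s]}\|\Big)^2.
$$

The nodes are independent and the relevant sets $\mathcal I$ are disjoint. The total variance is therefore at most $2\Gamma^4/r\le\varepsilon^2/4$. ∎

### D.2 Non-Expansive Runs

**Proposition 3.** $\mathrm{Cost}_1(T,K,\varepsilon)\le4T\lceil28/\varepsilon^2\rceil$.

*Proof.* We propagate a probe forward and replace exactly the covariance that each step removes. Let $\mathcal T_a$ be the Chebyshev polynomial of degree $a$. Start from $x^{[0]}\sim\mathcal N(0,I)$. At step $t$, independently draw $\xi_t\sim\mathcal N(0,I)$ and an integer $k_t\ge0$ with $\Pr(k_t=k)=\frac34\,4^{-k}$. Set

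$$
N_t=\frac{I-\mathcal T_{2^{k_t+1}}(P^{[t]})}{\sqrt3},\qquad x^{[t+1]}=P^{[t]}x^{[t]}+N_t\xi_t.
$$

By the three-term Chebyshev recurrence, a step costs $1+\mathbb E\,2^{k_t+1}=4$ HVPs in expectation.

Write an eigenvalue of $P^{[t]}$ as $\cos\phi$. The corresponding eigenvalue of $\mathbb EN_t^2$ is

$$
\sum_{k\ge0}4^{-k}\sin^4(2^k\phi)=\sin^2\phi,
$$

where the sum telescopes because $\sin^4\phi=\sin^2\phi-\frac14\sin^2(2\phi)$. Hence $\mathbb EN_t^2=I-(P^{[t]})^2$. By induction, every $x^{[t]}$ has covariance $I$, and $\mathbb E\,x^{[t]}(x^{[s]})^\top=P^{[s,t]}$ for $s\le t$. So

$$
\widehat F_j(t)=\langle q(t),x^{[t]}\rangle\sum_{s<t}\langle b_j^{[s]},x^{[s+1]}\rangle
$$

is unbiased.

To bound its variance, fix a unit vector $v$ and put $v_s=(P^{[s,t]})^\top v$. Given all the $k_s$, the variable $\langle v,x^{[t]}\rangle$ is a centered Gaussian with variance

$$
V=\|v_0\|^2+\sum_{s<t}\|N_sv_{s+1}\|^2.
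$$

The terms are independent and lie in $[0,4/3]$, and $\mathbb EV=1$. Thus $\operatorname{Var}V\le4/3$, and $\mathbb E\langle v,x^{[t]}\rangle^4=3\,\mathbb EV^2\le7$. The triangle and Cauchy–Schwarz inequalities now give

$$
\big(\mathbb E\widehat F_j(t)^2\big)^{1/2}\le\sqrt7\,\|q(t)\|\sum_s\|b_j^{[s]}\|\le\sqrt7.
$$

Averaging $\lceil28/\varepsilon^2\rceil$ independent probes gives variance at most $\varepsilon^2/4$. ∎

### D.3 Proof of Theorem 2

Take $\varepsilon_0\le1/2$. For $\Gamma=1$, combine Proposition 1 with the better of WIE and Proposition 3.

For $\Gamma>1$, the bound of Proposition 2 is $O(Tr\log(1+K/r))$. Since $\varepsilon^{-2}\le r\le9\Gamma^4\varepsilon^{-2}$, this is $O(\Gamma^4T\varepsilon^{-2}\log(1+\varepsilon^2K))$.

Theorem 1 gives the matching lower bound when $\varepsilon^2K\ge C_0$. Otherwise,

$$
\varepsilon^{-2}\log(1+\varepsilon^2K)\le K\le C_0\min\{K,\varepsilon^{-2}\},
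$$

and Proposition 1 applies because every non-expansive run is $\Gamma$-stable. ∎
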